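# MINIMAX ESTIMATION OF JOINT DENSITIES OF LINEAR PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L^1$ estimation of the joint density of $p$ consecutive values of a causal linear process from one path of length $n$. The unknown innovation density has smoothness $s\ge1$, bounded Fisher information for location and scale, and a sufficiently fast polynomial decay. The unknown coefficients satisfy $a_0=1$ and $\sum|a_j|\le A$. Neither invertibility nor mixing is assumed. For every fixed $p$ the minimax rate is $n^{-s/(2s+1)}$, the rate for a density on the line. If $A>2$, the sample size needed for a given small error is $\exp\{\Theta(\sqrt p)\}$, so the number of lags that can be estimated consistently is of order $(\log n)^2$. If $A<2$, a sample size polynomial in $p$ suffices. For coefficients with a monotone majorant of bounded sum and a spectral density bounded away from zero, uniform consistency is possible exactly when $p=o(\sqrt n)$. The main tool is a metric entropy bound that holds for square summable coefficients.

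*Keywords:* Linear process; Joint density; Minimax rate; Curse of dimensionality; Metric entropy; Martingale; Forecasting.

## 1 Introduction

Suppose that the innovations $\varepsilon_t$, $t\in\mathbb Z$, are independent with a common density $\varphi$ of mean zero. For square summable coefficients with $a_0=1$, put

$$X_t=\sum_{j=0}^\infty a_j\varepsilon_{t-j},\qquad V_t=(X_t,\dots,X_{t-p+1})^\top. \tag{1}$$

We observe $X_1,\dots,X_n$ and wish to estimate the density $f_{a,\varphi}$ of $V_t$. Both the filter $a=(a_j)$ and $\varphi$ are unknown.

Wu (2003), following Wu and Mielniczuk (2002), analyzed kernel estimators of this density by martingale methods. For $\sum|a_j|<\infty$ and smooth $\varphi$ he obtained the uniform rate $(n^{-1}\log n)^{2/(p+4)}$ without mixing conditions. This equals the rate for independent vectors, in agreement with the whitening by windowing principle of Hart (1996). He also named minimax theory for linear processes as a further goal. Two questions arise there. Must the rate deteriorate with $p$, given that the process is linear? And how many lags can be estimated at all? The usual rate $n^{-s/(2s+p)}$ for $s$-smooth densities tends to zero only when $p=o(\log n)$.

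We answer both questions for the $L^1$ loss, under smoothness, tail and Fisher information bounds on $\varphi$ (Condition 1). Over the class $\sum|a_j|\le A$, the minimax rate is $n^{-s/(2s+1)}$ for every fixed $p$, with no logarithmic factor. If $A>2$, the largest estimable $p$ is of order $(\log n)^2$. This limit comes from serial dependence, since $n$ independent copies of $V_t$ would allow $p$ to be a power of $n$. A power of $n$ is also possible from a single path if $A<2$. If the spectral density is bounded below and the coefficients have a monotone majorant of bounded sum, the threshold is exactly $\sqrt n$.

Linear structure has been exploited before. Schick and Wefelmeyer (2007) estimated the marginal density of a fixed invertible linear process at the root-$n$ rate, and Truquet (2016) did so for models with parametric dynamics. These estimators recover the innovations as residuals. Their rate cannot hold uniformly over our class, which contains independent sequences. For independent vectors, Samarov and Tsybakov (2004) obtained dimension-free rates for linear images of $p$ independent components. Amato et al. (2010) treated finitely many factors in Gaussian noise. In (1) infinitely many components enter $V_t$, and they need not be recoverable from the data. We know of no earlier determination of the minimax rate or of the estimable number of lags for this class.

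The main technical contribution is a bound on the size of the model: under Condition 1, its metric entropy is that of one smooth function on the line, times a polynomial in $p$. We cut the filter into a small number of runs, each of which is smoothed by the innovations at smaller lags, and then describe each run by its moments. Covers built by moment matching are due, for sums of indicators, to Daskalakis and Papadimitriou (2015). The determinant that counts our runs is the device of Lai and Wei (1982). The estimators are minimum distance estimators (Yatracos, 1985), and their stochastic error is controlled through the projections used by Wu (2003).

Section 2 states the main theorems. Section 3 treats forecasting and the uniform norm, and Section 4 contains the remaining proofs.

## 2 Main Results

Every filter is real and has $a_0=1$, and we write $a(z)=\sum a_jz^j$. For $A\ge1$ let

$$\mathcal A_1(A)=\Big\{a:\sum_j|a_j|\le A\Big\}\ \subset\ \mathcal A_2(A)=\Big\{a:\sum_ja_j^2\le A^2\Big\}.$$

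Fix $s\ge1$ and an integer $m>2s+2$. The Hölder norm of order $s$ is the sum of the suprema of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder constant, with exponent $s+1-\lceil s\rceil$, of the last of them.

**Condition 1.** *The density $\varphi$ has mean zero, the function $(1+x^2)^{m/2+1}\varphi(x)$ has Hölder norm of order $s$ at most $L$, and $\int(1+x^2)\varphi'(x)^2/\varphi(x)\,dx\le L$.*

Let $\Phi$ be the class of these densities. We take $L$ so large that the standard normal density satisfies the condition with $L/2$. For large $L$ the class also contains the logistic density, the Student density with $m+1$ degrees of freedom and, when $s=1$, the Laplace density. Condition 1 gives $\mathbb E|\varepsilon_0|^m\le\pi L$ and, by the Cramér–Rao inequality, $\mathbb E\varepsilon_0^2\ge1/L$.

For a class $\mathcal A$ of filters, the minimax risk is

$$R_{n,p}(\mathcal A)=\inf_{\hat f}\ \sup_{a\in\mathcal A,\,\varphi\in\Phi}\mathbb E\|\hat f-f_{a,\varphi}\|_1,$$

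where $\hat f$ ranges over estimators based on $X_1,\dots,X_n$. Positive constants $c,C$ depend only on the parameters of the classes. Except in Section 3.2, they do not depend on $p$.

### 2.1 The size of the model

**Theorem 1.** *For all $p\ge1$ and $0<\delta\le1$, the family $\{f_{a,\varphi}:a\in\mathcal A_2(A),\ \varphi\in\Phi\}$ contains a $\delta$-net in $L^1$ with at most $\exp(Cp^{m+3}\delta^{-1/s})$ elements.*

Long memory is allowed here. With $n$ independent copies of $V_t$, Theorem 1, Hoeffding's inequality and (7) below give an estimator with risk at most

$$Cp^{(m+3)/2}n^{-s/(2s+1)}. \tag{2}$$

### 2.2 The minimax rate and the number of lags

**Theorem 2.** *(a) For $A\ge1$ and all $n,p\ge1$,*

$$c\,n^{-s/(2s+1)}\le R_{n,p}(\mathcal A_1(A))\le e^{C\sqrt p}\,n^{-s/(2s+1)}.$$

*(b) If $A>2$, then for all $n\ge1$ and $p\ge p_0(A)$,*

$$R_{n,p}(\mathcal A_1(A))\ge c\min\{1,\ e^{c\sqrt p}\,n^{-1/2}\}.$$

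*This holds even if the innovations are known to be standard normal.*

*(c) If $1\le A<2$, then $R_{n,p}(\mathcal A_1(A))\le Cp^{m/2+3}n^{-s/(2s+1)}$ for all $n,p\ge1$.*

Part (a) gives the exact rate for fixed $p$. Parts (a) and (b) together give the following.

**Corollary 1.** *Let $A>2$. There are $0<c_1<c_2$ such that $R_{n,p}(\mathcal A_1(A))$ tends to zero if $p\le c_1(\log n)^2$ and stays bounded away from zero if $p\ge c_2(\log n)^2$. For each sufficiently small $\delta$ and all large $p$, the least $n$ with risk at most $\delta$ lies between $e^{c\sqrt p}$ and $e^{C\sqrt p}$.*

The exponent $\sqrt p$ has a spectral explanation. Since $a_0=1$, the logarithm of the spectral density has bounded $L^1$ norm. A trough of width $w$ can therefore be as low as $e^{-c/w}$, but no lower. About $w^{-2}$ lags suffice to see down to that level. A faint, slowly varying component placed in the trough then changes the law of $V_t$ appreciably, yet the path contains too few of its fluctuations to reveal its variance.

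We do not identify the best constants in the exponents, or decide whether polynomial dependence on $p$ persists at $A=2$. The estimators use $s$, $m$, $L$ and $A$, and no claim is made about computational efficiency.

### 2.3 Spectral densities bounded away from zero

For $A>1$ and $0<b<1$ let

$$\mathcal A_*(A,b)=\Big\{a:\ \sum_{j\ge0}\sup_{k\ge j}|a_k|\le A,\quad\inf_\theta|a(e^{i\theta})|\ge b\Big\}.$$

When $|a_j|$ is nonincreasing, the first restriction is just $a\in\mathcal A_1(A)$. Zeros of $a(z)$ inside the unit disc are allowed.

**Theorem 3.** *For all $n,p\ge1$,*

$$c\min\{1,p/\sqrt n\}\le R_{n,p}(\mathcal A_*(A,b))\le C(p/\sqrt n)^{1/2}.$$

*In particular, the minimax risk tends to zero if and only if $p=o(\sqrt n)$.*

## 3 Applications

With $a_j=0$ for $j<0$, write

$$V_t=\sum_{j\ge0}v_j\varepsilon_{t-j},\qquad v_j=(a_j,a_{j-1},\dots,a_{j-p+1})^\top.$$

Let $\mathcal F_t=\sigma(\varepsilon_k:k\le t)$ and $N=\lfloor n/p\rfloor$. Let $P_n$ be the empirical law of $V_p,V_{2p},\dots,V_{Np}$.

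### 3.1 Regression and forecasting

For bounded $h$, the regression function $g(x)=\mathbb E[h(X_{t+1})\mid V_t=x]$ is in general a nonlinear function of $p$ variables. Let $\hat g$ be the corresponding function computed from a density $\hat f$ that estimates the density $f$ of $(X_{t+1},V_t)$. Then

$$\int|\hat g-g|\,f_{a,\varphi}\le2\|h\|_\infty\|\hat f-f\|_1.$$

So the upper bounds of Theorems 2 and 3 apply to $g$.

For forecasting, the factor $e^{C\sqrt p}$ and the short memory assumption can both be removed. Let $\ell(y,x)\in[0,1]$ be a measurable loss. Let $r_p=\inf_g\mathbb E\,\ell(g(V_n),X_{n+1})$ be the least risk achievable with $p$ lags when the law is known.

**Theorem 4.** *There is a randomized forecast $\hat y$, based on $X_1,\dots,X_n$, such that for all $a\in\mathcal A_2(A)$ and $\varphi\in\Phi$,*

$$\mathbb E\,\ell(\hat y,X_{n+1})\le r_p+Cp^{(m+3)/2}n^{-s/(2s+1)}.$$

*Proof.* We may assume $n\ge2p$. Take a $\delta$-net $f_1,\dots,f_M$ from Theorem 1 in dimension $p+1$, and let $g_i$ be a rule that is within $\delta$ of optimal under $f_i$. Some $g_i$ has true risk at most $r_p+3\delta$.

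Run exponential weights on these rules for $T=n-p+1$ rounds, forecasting $X_{p+t}$ in round $t$. For every data sequence, the average expected loss exceeds that of the best rule by at most $\{\log M/(2T)\}^{1/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

The forecast of round $t$ is a function of $p+t-1\le n$ consecutive observations. Draw $t$ uniformly from $\{1,\dots,T\}$ and apply this function to the last $p+t-1$ observations. By stationarity, the resulting risk equals the expected average loss above. Take $\delta=n^{-s/(2s+1)}$. ♢

This use of stationarity follows Han, Jana and Wu (2023).

### 3.2 A uniform error bound

In the norm used by Wu (2003), the one-dimensional exponent is attained up to logarithms. Here Condition 1 can be weakened.

**Theorem 5.** *Fix $p$ and $s\ge1$. For $n\ge2$ there is an estimator with*

$$\mathbb E\|\hat f-f_{a,\varphi}\|_\infty\le C(\log n)^{2p+1}n^{-s/(2s+1)}$$

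*for all $a\in\mathcal A_1(A)$ and all $\varphi$ with mean zero, variance at most $L$ and Hölder norm of order $s$ at most $L$.*

*Proof.* We use a hyperbolic cross (Smolyak, 1963), and compare coordinate systems by convolution as in Goldenshluger and Lepski (2009). Let $K$ be smooth and compactly supported, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $K_j(x)=2^jK(2^jx)$, $D_0=K_0$ and $D_j=K_j-K_{j-1}$. Then $\|D_j*\varphi\|_\infty\le C2^{-js}$.

Choose $J$ with $2^{J-1}\le n^{1/(2s+1)}<2^J$, and set

$$Q=\sum_{j_1+\dots+j_p\le J}D_{j_1}\otimes\dots\otimes D_{j_p},\qquad Q_T(x)=Q(T^{-1}x).$$

Here $T$ ranges over upper triangular matrices with unit diagonal and entries bounded by $A$. We have $\|Q_T\|_1\le CJ^p$ and $\|Q_T\|_\infty\le CJ^p2^J$. We also write $Q_T$ for convolution with this kernel.

For $T=(v_0,\dots,v_{p-1})$, the conditional density of $V_t$ given $\mathcal F_{t-p}$ is a translate of $\varphi^{\otimes p}\circ T^{-1}$. Hence $f=f_{a,\varphi}$ satisfies $\|f-Q_Tf\|_\infty\le CJ^p2^{-Js}$. Let $f'$ be another member of the class, with matrix $T'$, and put $\|\mu\|_Q=\sup_T\|Q_T\mu\|_\infty$. The identity $I=Q_T+(I-Q_T)Q_{T'}+(I-Q_T)(I-Q_{T'})$ between commuting operators gives

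$$\|f-f'\|_\infty\le CJ^p\|f-f'\|_Q+CJ^{2p}2^{-Js}. \tag{3}$$

Let $\hat f$ minimize $\|P_n-\hat f\|_Q$, to within $1/n$, over a countable subset of the class that is dense in the uniform norm. By (3) it suffices to prove

$$\mathbb E\|P_n-f\|_Q\le CJ^p(2^Jn^{-1}\log n)^{1/2}. \tag{4}$$

Points $|x|>n^2$ contribute $O(1/n)$, by Chebyshev's inequality and the compact support of $Q$. For the other points, $Q_T(x-y)$ is Lipschitz in $(T,x)$ with constant $n^C$, uniformly in $y$. So it is enough to consider a grid of $n^C$ pairs $(T,x)$.

Subtract from $Q_T(x-V_{ip})$ its conditional mean given $\mathcal F_{(i-1)p}$. The resulting martingale differences are bounded by $CJ^p2^J$ and have conditional variances at most $CJ^{2p}2^J$. Freedman's (1975) inequality and a union bound give (4) for this part.

The conditional mean is a function of $\sum_{j\ge p}v_j\varepsilon_{ip-j}$ with Lipschitz constant $CJ^p$. Resampling one block of innovations shows that Lemma 5 below applies with $\sum_l\theta_l\le CJ^p\sum_j|v_j|$. This part is therefore at most $CJ^p(n^{-1}\log n)^{1/2}$. ♢

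## 4 Proofs

A *test function* is a smooth $g:\mathbb R^p\to[-1,1]$ with bounded derivatives of every order. The $L^1$ distance between two laws is the supremum of the differences of their expectations over test functions. In particular, it is lower semicontinuous under weak convergence.

For positive definite $G$, write $|u|_G=(u^\top G^{-1}u)^{1/2}$. The *Gram matrix* of a sum $\sum v_j\varepsilon_j$ is $\sum v_jv_j^\top$. Let $\zeta_1,\zeta_2,\dots$ be independent standard normal vectors in $\mathbb R^p$. Each $\tau\zeta_i$ is such a sum, with innovation density in $\Phi$ and Gram matrix $\tau^2I$.

The first lemma is a form of the Fisher information inequality of Zamir (1998).

**Lemma 1.** *Let $U_1,\dots,U_r$ be independent sums of the form $\sum_jv_j\varepsilon_j$, where $\sum|v_j|^2<\infty$ and the $\varepsilon_j$ are independent with possibly different densities in $\Phi$. Suppose their Gram matrices $G_1,\dots,G_r$ are invertible. If $g$ is a test function and $h(x)=\mathbb Eg(x+U_1+\dots+U_r)$, then*

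$$\|\partial_{u_1}\cdots\partial_{u_r}h\|_\infty\le L^{r/2}\prod_{i=1}^r|u_i|_{G_i}.$$

*In particular, the laws of $U_1+u$ and $U_1$ are within $\sqrt L\,|u|_{G_1}$ in $L^1$.*

*Proof of Lemma 1.* Let $r=1$ and $c_j=v_j^\top G_1^{-1}u$. Then $\sum c_jv_j=u$ and $\sum c_j^2=|u|_{G_1}^2$. Let $\rho_j=-\varphi_j'(\varepsilon_j)/\varphi_j(\varepsilon_j)$, where $\varphi_j$ is the density of $\varepsilon_j$. Integration by parts gives

$$\mathbb E\,\partial_ug(x+U_1)=\mathbb E\Big[g(x+U_1)\sum_jc_j\rho_j\Big].$$

The $\rho_j$ are independent and centered, with variances at most $L$, so the Cauchy–Schwarz inequality gives the bound. For general $r$, apply it once to each $U_i$. ♢

The next lemma adapts the classical argument of Szegő (Grenander and Szegő, 1958).

**Lemma 2.** *There is an integer $\kappa=\kappa(A)$ such that $\sum_{j<\kappa p}v_jv_j^\top\succeq e^{-C\sqrt p}I$ for all $a\in\mathcal A_2(A)$ and $p\ge1$.*

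*Proof of Lemma 2.* Let $u=(u_0,\dots,u_{p-1})$ be a unit vector and $u(z)=\sum u_iz^i$. Then $h_j=u^\top v_j$ is the $j$th coefficient of $u(z)a(z)$. Put $r=e^{-1/\sqrt p}$. Integrals below are with respect to normalized arc length on the unit circle.

By Parseval's identity there is $z_0$ with $|z_0|=r$ and $|u(rz_0)|^2\ge r^{4p}=e^{-4\sqrt p}$. The Poisson kernel $P$ of $z_0$ is at most $(1+r)/(1-r)\le4\sqrt p$. By subharmonicity,

$$\int P\log|u(rz)|^2\ge-4\sqrt p,\qquad\int\log|a(rz)|^2\ge\log|a_0|^2=0.$$

The positive part of $\log|a(rz)|^2$ has integral at most $A^2$, and hence so does the negative part. Jensen's inequality now gives

$$\sum_jr^{2j}h_j^2\ge\frac1{4\sqrt p}\int P\,|u(rz)a(rz)|^2\ge\frac{e^{-4(1+A^2)\sqrt p}}{4\sqrt p}.$$

The terms with $j\ge\kappa p$ sum to at most $pA^2e^{-2\kappa\sqrt p}$. For large $\kappa$ this is at most half the right side, for every $p$. ♢

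**Lemma 3.** *Put $d(\varphi,\psi)=\int(1+x^2)|\varphi-\psi|\,dx$. (a) For every square summable filter and $\varphi,\psi\in\Phi$,*

$$\|f_{a,\varphi}-f_{a,\psi}\|_1\le8Lp\,d(\varphi,\psi).$$

*(b) The class $\Phi$ contains a $\delta$-net for $d$ with at most $\exp(C\delta^{-1/s})$ elements.*

*Proof of Lemma 3.* (a) By lower semicontinuity it suffices to treat finite sums $\tau\zeta_1+\tau\zeta_2+\sum_{j\le J}v_j\varepsilon_j$ with $\tau>0$. Change the densities from $\varphi$ to $\psi$ one index at a time.

At step $j$, the expectation of a test function changes by $\int h(\varphi-\psi)$, where $h(y)$ is its conditional expectation given $\varepsilon_j=y$. Since $\varphi-\psi$ annihilates affine functions, this change is at most $\min(1,\|h''\|_\infty)\,d(\varphi,\psi)$.

We use a random splitting, as in Cohen et al. (2015). Colour the indices 1 or 2 by independent fair coins. Let $G_i$ be $\tau^2I$ plus the Gram matrix of colour $i$. Let $G_{ji}$ be the same matrix with index $j$ omitted, and put $\beta_{ji}=|v_j|^2_{G_{ji}}$. Lemma 1 gives $\|h''\|_\infty\le L(\beta_{j1}\beta_{j2})^{1/2}$ for every colouring. The total change is therefore at most

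$$2L\,d(\varphi,\psi)\sum_{i=1}^2\sum_j\frac{\beta_{ji}}{1+\beta_{ji}}.$$

If $j$ has colour $i$, then $\beta_{ji}/(1+\beta_{ji})=|v_j|^2_{G_i}$, and these terms sum to at most $p$. Since $\beta_{ji}$ is independent of the colour of $j$, the inner sum over all $j$ has mean at most $2p$.

(b) On $[k,k+1]$, the functions $(1+x^2)^{m/2+1}\varphi(x)$ have a uniform $\epsilon$-net of logarithmic size at most $C\epsilon^{-1/s}$ (Kolmogorov and Tikhomirov, 1959). One element suffices if $\epsilon\ge L$. Use $\epsilon_k=\delta(1+|k|)^{m-2}$ on this interval. The total error in $d$ is at most $C\sum_k\epsilon_k(1+|k|)^{-m}\le C\delta$. Also $\sum_k\epsilon_k^{-1/s}\le C\delta^{-1/s}$, because $m-2>s$. Choose one member of $\Phi$ in each nonempty cell and rescale $\delta$. ♢

**Lemma 4.** *Fix $\varphi\in\Phi$, an integer $k\ge1$ and $0<\tau\le1\le B$. Put $\Lambda=\log(2B/\tau)$. The sequences $(v_j)_{j\ge0}$ in $\mathbb R^p$ with $\sum|v_j|^2\le B^2$ can be divided into at most*

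$$\exp\{Ckp^m\Lambda\log(2pkB/\tau)\}$$

*classes, such that within each class the laws of $\tau(\zeta_1+\dots+\zeta_m)+\sum_jv_j\varepsilon_j$ are within $Cp\Lambda k^{1-m/2}$ of one another in $L^1$.*

*Proof of Lemma 4.* We first cut the sequence into runs. Start at $j=0$ with $G_1=\dots=G_m=\tau^2I$. From the current position, take the longest run $S$ of consecutive indices, possibly empty or infinite, such that

$$\sum_{j\in S}|v_j|^2_{G_i}\le1/k\qquad\text{for all }i=1,\dots,m. \tag{5}$$

If $S$ is infinite, stop. Otherwise call the next index a *pivot*, and choose an $i$ for which (5) fails when the pivot is adjoined. Give colour $i$ to $S$ and the pivot, add their Gram matrix to $G_i$, and continue after the pivot.

Since $\det(I+H)\ge1+\operatorname{tr}H$ for $H\succeq0$, each such step multiplies one $\det G_i$ by at least $1+1/k$. These determinants stay between $\tau^{2p}$ and $(\tau^2+B^2)^p$. So the procedure stops with runs $S_1,\dots,S_q$ and $q-1$ pivots, where $q\le Ckp\Lambda$.

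Put $W_l=\sum_{j\in S_l}v_j\varepsilon_j$ and $\eta=\{\tau/(pk)\}^m$. Classify a sequence by the following data, with real entries rounded down to multiples of $\eta$:

- the number $q$;
- the coordinates of the pivot vectors, in order;
- the mixed moments of order less than $m$ of each $W_l$.

There are at most $Cqp^{m-1}$ entries, each bounded by $CB^m$. This gives the stated number of classes.

Let $(v_j)$ and $(v_j')$ be in the same class, and build their sums on independent innovations. Replace the runs and pivots of the first sum by those of the second, one at a time, *starting from the last*. When $W_l$ is replaced by $W_l'$, all earlier indices still carry their original vectors. The rest of the sum thus contains $m$ independent vectors, namely $\tau\zeta_i$ plus the earlier terms of colour $i$, for $i=1,\dots,m$. Their Gram matrices are the $G_i$ for which $S_l$ satisfies (5).

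Let $h(x)$ be the expectation of a test function at $x$ plus the rest of the sum. By Lemma 1,

$$\Big|h(w)-\sum_{r<m}\frac{\partial_w^rh(0)}{r!}\Big|\le L^{m/2}\prod_{i=1}^m|w|_{G_i}, \tag{6}$$

and the partial derivatives of $h$ of order $r\le m$ are bounded by $(\sqrt L/\tau)^r$. The expectations of the Taylor polynomial at $W_l$ and $W_l'$ therefore differ by at most $C(p/\tau)^m\eta=Ck^{-m}$.

For the remainder, (5) and the agreement of second moments give

$$\mathbb E|W_l|^2_{G_i}\le C/k,\qquad\mathbb E|W_l'|^2_{G_i}\le C/k+p^2\eta/\tau^2\le C/k.$$

The Marcinkiewicz–Zygmund and Minkowski inequalities give $\mathbb E|\sum u_j\varepsilon_j|^m\le C(\sum|u_j|^2)^{m/2}$ for Euclidean vectors $u_j$ of any dimension. Since $\mathbb E\varepsilon_0^2\ge1/L$, the $m$th moments of $|W_l|_{G_i}$ and $|W_l'|_{G_i}$ are at most $Ck^{-m/2}$. By (6) and Hölder's inequality, replacing a run costs at most $Ck^{-m/2}$.

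Replacing a pivot costs at most $Cp\eta/\tau\le Ck^{-m}$, by the bound on first derivatives. The total is at most $Cqk^{-m/2}$. ♢

*Proof of Theorem 1.* Let $\lambda=e^{-C\sqrt p}$ be as in Lemma 2, and put $B=A\sqrt p$ and $\tau=\delta\{\lambda/(Lmp)\}^{1/2}$. By Lemma 1, adding $\tau(\zeta_1+\dots+\zeta_m)$ changes the law of $V_t$ by at most $\tau(Lmp/\lambda)^{1/2}=\delta$.

Apply Lemma 4 with $k=\lceil(p\Lambda/\delta)^{2/(m-2)}\rceil$. For each fixed innovation density, filters in one class then give densities within $C\delta$ of one another. Here $\Lambda\le C\{\sqrt p+\log(1/\delta)\}$ and $\log(2pkB/\tau)\le C\Lambda$. Since $2/(m-2)<1/s\le1$, the logarithm of the number of classes is at most

$$Cp^{m+1}\Lambda^3\delta^{-2/(m-2)}\le Cp^{m+3}\delta^{-1/s}.$$

For each density in a $(\delta/p)$-net of $\Phi$, choose one filter of $\mathcal A_2(A)$ from every class that contains one. By Lemma 3 this produces a $C\delta$-net, and the choice of density adds only $C(p/\delta)^{1/s}$ to the logarithm of its size. Rescale $\delta$. ♢

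Define the block projections $\mathcal P_k=\mathbb E(\cdot\mid\mathcal F_{kp})-\mathbb E(\cdot\mid\mathcal F_{(k-1)p})$.

**Lemma 5.** *Let $\xi_i=F(\dots,\varepsilon_{ip-1},\varepsilon_{ip})$ be bounded vectors in $\mathbb R^M$, and put $\theta_l=(\mathbb E|\mathcal P_0\xi_l|_\infty^2)^{1/2}$. Then*

$$\mathbb E\Big|\frac1N\sum_{i=1}^N(\xi_i-\mathbb E\xi_i)\Big|_\infty\le e\Big(\frac{1+\log M}N\Big)^{1/2}\sum_{l\ge0}\theta_l.$$

*Proof of Lemma 5.* For $r\ge2$, the $\ell_r$ norm satisfies

$$|x+y|_r^2\le|x|_r^2+y^\top\nabla|x|_r^2+(r-1)|y|_r^2$$

(Dümbgen et al., 2010). Hence martingale differences obey $\mathbb E|\sum D_k|_r^2\le(r-1)\sum\mathbb E|D_k|_r^2$. Take $r=2+\log M$, so that $|y|_\infty\le|y|_r\le e|y|_\infty$, and take $D_k=\mathcal P_k\sum_i\xi_i$ for $k\le N$. These differences sum to $\sum_i(\xi_i-\mathbb E\xi_i)$. With $\theta_l=0$ for $l<0$,

$$\sum_k\mathbb E|D_k|_\infty^2\le\sum_k\Big(\sum_{i=1}^N\theta_{i-k}\Big)^2\le N\Big(\sum_l\theta_l\Big)^2.\qquad ♢$$

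**Lemma 6.** *Let $n\ge p$. Suppose that, for an integer $\kappa\ge1$ and numbers $\lambda,D>0$, every filter in $\mathcal A$ satisfies*

$$\sum_{j<\kappa p}v_jv_j^\top\succeq\lambda I,\qquad\kappa+\lambda^{-1/2}\sum_{l\ge\kappa}\Big(\sum_{lp\le j<(l+1)p}|v_j|^2\Big)^{1/2}\le D.$$

*If each $f_{a,\varphi}$ with $a\in\mathcal A$ and $\varphi\in\Phi$ is within $\delta$ of one of the densities $f_1,\dots,f_M$, then*

$$R_{n,p}(\mathcal A)\le3\delta+CD\{p(1+\log M)/n\}^{1/2}.$$

*Proof of Lemma 6.* Let $E$ range over the sets $\{f_i>f_j\}$, and let $\hat f$ be the $f_i$ that minimizes $\max_E|\int_Ef_i-P_n(E)|$. By the deterministic inequality of Devroye and Lugosi (2001, Theorem 6.3),

$$\|\hat f-f_{a,\varphi}\|_1\le3\delta+4\max_E|P_n(E)-\mathbb P(V_0\in E)|. \tag{7}$$

Apply Lemma 5 to $\xi_i=(\mathbf 1_E(V_{ip}))_E$. For $l<\kappa$ we have $\theta_l\le1$.

For $l\ge\kappa$, let $V^*_{lp}$ be $V_{lp}$ with $\varepsilon_{1-p},\dots,\varepsilon_0$ replaced by independent copies. Then

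$$\mathcal P_0\mathbf 1_E(V_{lp})=\mathbb E[\mathbf 1_E(V_{lp})-\mathbf 1_E(V^*_{lp})\mid\mathcal F_0].$$

Integrate first over $\varepsilon_1,\dots,\varepsilon_{lp}$, whose Gram matrix is at least $\lambda I$. Lemma 1 bounds the absolute value of the result by $(L/\lambda)^{1/2}\,\mathbb E(|V_{lp}-V^*_{lp}|\mid\mathcal F_0)$, for every $E$. Thus

$$\theta_l\le C\lambda^{-1/2}\Big(\sum_{lp\le j<(l+1)p}|v_j|^2\Big)^{1/2},$$

and $\sum_l\theta_l\le CD$. ♢

Two of the lower bounds use the following standard facts (see Tsybakov, 2009, Chapter 2). For $d\ge50$ there are at least $e^{d/8}$ sign vectors in $\{-1,1\}^d$, any two of which differ in at least $d/4$ places. Suppose they index hypotheses with pairwise Kullback–Leibler divergences at most $d/32$ and with targets at mutual distance at least $\Delta$. Then Fano's inequality gives a minimax risk of at least $c\Delta$.

*Proof of Theorem 2.* We begin with the upper bounds, which are trivial if $n<p$. Since $\sum|v_j|\le pA$, Lemma 6 and Theorem 1 with $\delta=n^{-s/(2s+1)}$ give

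$$R_{n,p}(\mathcal A_1(A))\le C(\kappa+pA/\sqrt\lambda)\,p^{m/2+2}\,n^{-s/(2s+1)}.$$

For (a), take $\kappa$ and $\lambda$ from Lemma 2. For (c), the matrix $(v_0,\dots,v_{p-1})$ is within $A-1$ of the identity in operator norm, so we may take $\kappa=1$ and $\lambda=(2-A)^2$.

For the lower bound in (a), take $a=(1,0,0,\dots)$. Let $\varphi_0$ be the standard normal density. Let $\chi\ne0$ be smooth and supported in $(0,1)$, with $\int\chi=\int x\chi=0$. With $d=\lceil50n^{1/(2s+1)}\rceil$, put

$$\varphi_\sigma(x)=\varphi_0(x)+hd^{-s}\sum_{i=0}^{d-1}\sigma_i\chi(dx-i),\qquad\sigma\in\{-1,1\}^d.$$

Because $s\ge1$, these densities lie in $\Phi$ for a small constant $h$. The divergences between the sample laws are at most $Cnh^2d^{-2s}\le Ch^2d$. For separated sign vectors the marginal densities, and hence the joint densities, are at least $chd^{-s}$ apart. Fano's inequality completes (a).

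We prove (b) in four steps, using standard normal innovations throughout.

*Step 1: a filter with a deep trough.* For $0<\eta<1$ let

$$\Psi(z)=\frac{(1-z)^2}{1+\eta-z}\exp\Big(-\frac\eta{1-z}\Big).$$

With $\xi=\eta/(1+\eta-z)$ we have $-\Psi'(z)=e^{-\eta/(1-z)}(1+\xi-\xi^2)$. This is bounded by 3 on the unit disc, and it tends to 1 as $\eta\to0$ at every $z\ne1$ of the closed disc. So $\Psi'+1\to0$ in $H^2$. Also $\Psi(0)\to1$. By the Cauchy–Schwarz inequality, the coefficients of $\Psi$ converge in $\ell_1$ to those of $1-z$. Since $A>2$, we can fix $\eta$ so that the coefficients of $\Psi/\Psi(0)$ have absolute sum $A'<A$.

Put $w=6/\sqrt p$ and $\omega=e^{-\eta/(5w)}=e^{-\eta\sqrt p/30}$. Let $Y_t$ be the linear process with filter $a^w(z)=\Psi((1-w)z)/\Psi(0)$, which belongs to $\mathcal A_1(A')$. Write $S(\theta)=|a^w(e^{i\theta})|^2$.

The number $y=1-(1-w)e^{i\theta}$ satisfies $\operatorname{Re}y\ge w$ and $|y|^2\le w^2+\theta^2$. Hence $0<\operatorname{Re}(1/y)\le1/w$, and $\operatorname{Re}(1/y)\ge4/(5w)$ when $|\theta|\le w/2$. For large $p$ it follows that

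$$\omega^{11}\le cw^4\omega^{10}\le S\le C,\qquad S(\theta)\le C\omega^8\ \text{ for }|\theta|\le w/2. \tag{8}$$

*Step 2: a slow component.* Let $\nu=\lceil\omega^{-7}\rceil$ and $Z_t=\nu^{-1/2}\sum_{j=0}^{\nu-1}\varepsilon'_{t-j}$, with innovations independent of $Y$. For $0\le\Delta\le1$ put

$$X_t^\Delta=Y_t+\gamma Z_t,\qquad\gamma^2=(1+\Delta)\omega^8.$$

Consider the filter $a^w(z)+\gamma\nu^{-1/2}z^J(1+z+\dots+z^{\nu-1})$. Its absolute sum is at most $A'+2\sqrt\omega$, which is at most $A$ for large $p$. As $J\to\infty$, its autocovariances converge to those of $X^\Delta$. The limiting covariance matrices are nonsingular, so the finite-dimensional laws converge in total variation. It therefore suffices to prove a two-point lower bound for $X^0$ and $X^\Delta$.

*Step 3: the joint densities are separated.* Let $k=\lceil2\pi e/w\rceil$, $r=\lceil\eta/w\rceil$ and

$$u(z)=\{(1+z+\dots+z^{k-1})/k\}^r.$$

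The degree is at most $4\pi e/w^2<p$, and the coefficients $u_i$ are nonnegative with sum one. For $w/2\le|\theta|\le\pi$,

$$|u(e^{i\theta})|^2\le\{\pi/(k|\theta|)\}^{2r}\le e^{-2r}\le\omega^{10}.$$

By (8), $\sum u_iY_{t-i}$ has variance at most $C\omega^8$. The variance of $\sum u_iZ_{t-i}$ lies between $1-p/\nu\ge1/2$ and 1. So the ratio of the variances of $\sum u_iX^\Delta_{t-i}$ and $\sum u_iX^0_{t-i}$ lies in $[1+c\Delta,2]$. The two $p$-dimensional densities are therefore at least $c\Delta$ apart.

*Step 4: the sample laws are close.* Let $\Sigma$ and $\Sigma_Z$ be the $n\times n$ covariance matrices of $X^0$ and $Z$. Put $H=\omega^8\Sigma^{-1/2}\Sigma_Z\Sigma^{-1/2}$, so that $0\preceq H\preceq I$. The divergence of the sample law of $X^\Delta$ from that of $X^0$ is

$$\tfrac12\{\Delta\operatorname{tr}H-\log\det(I+\Delta H)\}\le\tfrac14\Delta^2\operatorname{tr}H.$$

Divide time into blocks of length $\lceil\omega^{-2}\rceil$, and let $\bar Z_t$ be the value of $Z$ at the start of the block containing $t$. Then $\operatorname{Cov}(\bar Z)$ has rank at most $1+n\omega^2$. Since $\operatorname{Var}(Z_t-Z_{t'})\le2|t-t'|/\nu$, the matrix $\operatorname{Cov}(Z-\bar Z)$ has trace at most $4n\omega^5$.

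We have $\Sigma_Z\preceq2\operatorname{Cov}(\bar Z)+2\operatorname{Cov}(Z-\bar Z)$, and $\Sigma\succeq\omega^{11}I$ by (8). Hence $H\preceq H_1+H_2$ with $H_1,H_2\succeq0$, $\operatorname{rank}H_1\le1+n\omega^2$ and $\operatorname{tr}H_2\le8n\omega^2$. Taking the trace of $H$ separately on the range and on the kernel of $H_1$ gives $\operatorname{tr}H\le1+9n\omega^2$.

Choose $\Delta=(1+9n\omega^2)^{-1/2}$. The divergence is then at most $1/4$, and Le Cam's two-point inequality gives a risk of at least $c\Delta\ge c\min\{1,\omega^{-1}n^{-1/2}\}$. ♢

**Lemma 7.** *Let $a,a'$ be square summable filters with $\sum_jv_jv_j^\top\succeq b^2I$, and let $\varphi\in\Phi$. Then $\|f_{a,\varphi}-f_{a',\varphi}\|_1\le C\sqrt p\,\|a-a'\|_2$.*

*Proof of Lemma 7.* Let $T$ and $T'$ have columns $v_j$ and $v_j'$. In the Frobenius norm, $\|T'-T\|_F=\sqrt p\,\|a-a'\|_2$, and we may assume this is at most $b/4$. By lower semicontinuity we may keep only a large finite number of columns. All singular values of $T_t=T+t(T'-T)$, $0\le t\le1$, are then at least $b/2$.

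The matrix $E=T_t^\top(T_tT_t^\top)^{-1}(T'-T)$ satisfies $T_tE=T'-T$ and $\|E\|_F\le2\|T'-T\|_F/b$. With $\rho_i$ as in Lemma 1, integration by parts gives

$$\frac d{dt}\mathbb Eg(T_t\varepsilon)=\mathbb E\Big[g(T_t\varepsilon)\sum_{i,j}E_{ij}(\rho_i\varepsilon_j-\mathbf 1_{i=j})\Big].$$

By Condition 1, the variables $\rho_i\varepsilon_j-\mathbf 1_{i=j}$ are centered with bounded variances. They are uncorrelated for distinct sets $\{i,j\}$. So the derivative is at most $C\|E\|_F$ in absolute value. ♢

*Proof of Theorem 3.* For the upper bound we may assume $p\le\sqrt n$. Put $\alpha_j=\sup_{k\ge j}|a_k|$. Then $\alpha_k\le A/k$, and so $\sum_{j\ge k}a_j^2\le A^2/k$.

The full Gram matrix is at least $b^2I$, and $\sum_{j\ge\kappa p}|v_j|^2\le A^2/(\kappa-1)$. The first condition of Lemma 6 thus holds with $\lambda=b^2/2$ and a constant $\kappa\ge2$. The second holds with $D\le C$, because

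$$\sum_{l\ge2}\Big(\sum_{lp\le j<(l+1)p}|v_j|^2\Big)^{1/2}\le\sum_{l\ge2}p\,\alpha_{(l-1)p}\le A.$$

To cover the filters, let $\epsilon=\delta/\sqrt p$ with $\delta\le1$, and let $J$ be the least integer with $2^J\ge\epsilon^{-2}$. Discard the lags $j\ge2^J$, at an $\ell_2$ cost of at most $A\epsilon$. For $0\le i<J$, the coefficients with $2^i\le j<2^{i+1}$ lie in a ball of radius $A2^{-i/2}$, which we cover to accuracy $\epsilon2^{(i-J)/2}$. This gives a $C\epsilon$-net of logarithmic size at most

$$\sum_{i<J}2^i\log(1+2A2^{J-i})\le C2^J\le Cp/\delta^2.$$

By Lemmas 3 and 7, the densities have a $C\delta$-net of logarithmic size at most $Cp/\delta^2+C(p/\delta)^{1/s}\le Cp/\delta^2$. Lemma 6 bounds the risk by $C\delta+Cp/(\delta\sqrt n)$. Take $\delta=(p/\sqrt n)^{1/2}$.

For the lower bound, the case $\min(p,\sqrt n)<100$ follows from the independent sequences used in Theorem 2(a). Otherwise let $d=\lfloor\min(p,\sqrt n)/2\rfloor$. Take standard normal innovations and

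$$a(z)=1+hn^{-1/2}\sum_{j=1}^d\sigma_jz^j,\qquad\sigma\in\{-1,1\}^d.$$

For $h\le\min(A-1,1-b,1/8)$ these filters lie in $\mathcal A_*(A,b)$, and $S=|a|^2$ takes values in $[1/4,4]$. For two of them,

$$|S-S'-2\operatorname{Re}(a-a')|\le2h|a-a'|$$

on the circle. Hence $\|a-a'\|_2\le\|S-S'\|_2\le2\|a-a'\|_2$, where the middle norm is taken with respect to normalized arc length.

The divergences between the sample laws are at most $Cn\|S-S'\|_2^2\le Ch^2d$. Since $S-S'$ has degree at most $p/2$, the $p\times p$ covariance matrices for separated sign vectors satisfy

$$\|\Sigma-\Sigma'\|_F^2\ge(p/2)\|S-S'\|_2^2\ge ch^2pd/n.$$

The total variation distance between centered normal laws is at least $c\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\}$ (Devroye, Mehrabian and Reddad, 2018, Theorem 1.1). The joint densities are therefore at least $ch\min(1,p/\sqrt n)$ apart. Fano's inequality with small $h$ finishes the proof. ♢
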